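# Limits on the Robustness Functions Attainable by Linear Feedback in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a controller can make the robustness function of a discrete-time system, that is, its probability of stability as a function of the uncertainty radius. The controller may be any causal linear map, time-varying and of unlimited memory, acting with one step of delay. For complex coefficient uncertainty whose distribution is unimodal and invariant under frequency shifts, we prove a bound that depends on the plant only through one Markov parameter. The nominal minimum variance controller attains the bound for square minimum phase plants with unit delay and uncertain autoregressive coefficients. It is then optimal for all radii and all such distributions at once.

For real static uncertainty of any linear structure, sampled with a uniform radius as proposed by Chen, Zhou and Aravena, the bound holds with the radius halved. The factor 2 is sharp, and no constant factor is valid for uniform sampling of the ball. For scalar plants with real coefficient errors uniform in a cube, a factor independent of the order suffices at probability levels of at least 1/2.

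## 1. Introduction

*Probabilistic design* seeks the controller that is most likely to work on the true plant. Its natural figure of merit is the robustness function of Barmish, Lagoa and Tempo [4]. Chen, Zhou and Aravena [11] introduced a less conservative version and gave fast algorithms for evaluating it, with the aim of comparing controllers and selecting the best. Evaluation, however, can only rank the candidates that have been tried. It does not show whether a better one exists.

This question is hard for three reasons. The probability of stability is not concave in the controller. There is no a priori bound on the order of a good controller. Finally, the best choice may depend on the radius and on the distribution, which are poorly known. Randomized design methods (see, e.g., [9, 19, 20]) search a finitely parametrized family or solve a convex surrogate, so they do not certify optimality among all controllers.

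We solve the problem exactly for a classical family of plants. These are multivariable minimum phase plants of any order, with unit delay and complex errors in the autoregressive coefficients. Under a symmetry and unimodality assumption, one explicit controller has a robustness function lying above that of every other linear controller at every radius. For real static errors we obtain a sharp limit for the measure of [11]. We know of no earlier exact solution over all linear controllers when several parameters are uncertain.

The following notation is used. Time is $t=0,1,\dots$, signals vanish for $t<0$, and $z$ is the unit delay. A causal linear map is identified with its block lower triangular matrix $X=(X_{ts})$. For $\lambda\in\mathbb C$, the matrix with blocks $\lambda^{t-s}X_{ts}$ is denoted by $\lambda\circ X$, where $0^0=1$. For a transfer function this is $X(\lambda z)$. The spectral radius is $\rho(\cdot)$, Lebesgue measure is $\operatorname{vol}$, and $x_+=\max(x,0)$.

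### 1.1. The Effect of Controller Memory

Consider $y_t=\delta y_{t-1}+u_{t-1}$ with the controller $u_t=-cy_{t-1}$, where $0\le c<1$. The stabilized values of $\delta$ fill an ellipse with semi-axes $1+c$ and $1-c$. Raising $c$ from $0$ to $0.9$ lengthens the stable real interval by 90%, but removes 81% of the stable area.

With many parameters, the stabilized set is in general not convex, and memory can deform it in many more ways. Nevertheless, we show that memory never increases its volume in the complex case.

Section 2 describes the model. Sections 3 and 4 treat complex and real uncertainty respectively. Section 5 gives examples. All theorems are proved in the appendices.

## 2. Modeling Uncertainty and Control

Let the uncertainty be
$$\Delta(z)=\Delta_1z+\dots+\Delta_nz^n,\qquad \Delta_j\in V_j .$$
It is called *complex* if each $V_j$ is a complex subspace of $\mathbb C^{m\times p}$, and *real* if each $V_j$ is a subspace of $\mathbb R^{m\times p}$. Let $V=V_1\times\dots\times V_n$ have real dimension $d\ge1$. The loop, with disturbance $w$, is
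$$v=Mq,\qquad q=w+\Delta v. \tag{2.1}$$
Here $M$ represents the nominal plant together with the controller. We assume only that $M$ is a causal linear map whose diagonal blocks all equal a fixed matrix $D$. It need not be stable, time-invariant or of finite order. In the complex case, linear means complex-linear.

A controller that acts with one step of delay cannot change $D$. The first instance is the autoregressive plant
$$a(z)y=z\,b(z)u+w+\Delta(z)y,\qquad u_t=\sum_{s\le t}K_{ts}y_s, \tag{2.2}$$
where $a,b$ are matrix polynomials and $a(0)=I$. Here $v=y$ and $D=I$. The second is
$$x_{t+1}=(A+B\Delta_1C)x_t+Bw_t+B_uu_t,\qquad u_t=\sum_{s\le t}K_{ts}x_s, \tag{2.3}$$
with $x_0=0$. Here $n=1$, $v_t=Cx_{t+1}$ and $D=CB$.

The closed-loop map from $w$ to $v$ and its growth rate are
$$T^M=(I-M\Delta)^{-1}M,\qquad g_M(\Delta)=\limsup_{t\to\infty}\|T^M_{t0}\|^{1/t}.$$
We count the loop as stable when $g_M\le1$. Exponential stability and input-output stability both imply this, so our upper bounds apply to them too. The optimal controllers below achieve internal exponential stability with the stated probabilities.

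The memoryless map $M=D$ serves as the benchmark. Since $(I-D\Delta)^{-1}=I+T^D\Delta$, the poles of $T^D(z)$ are exactly the zeros of $\det(I-D\Delta(z))$. Hence
$$g_D(\Delta)=\max\{1/|z|:\ \det(I-D\Delta(z))=0\},$$
with value $0$ if there is no zero. The level sets $\{g_D=c\}$, $c>0$, are disjoint and are mapped onto each other by the invertible linear maps $\Delta\mapsto\lambda\circ\Delta$, $\lambda>0$. Thus each has measure zero.

### 2.1. Existing Robustness Functions

Fix a norm on $V$ and let $\mathcal B_r$ be its ball of radius $r$. As in [4], let $\mathbb P_M(r)$ be the probability of stability when $\Delta$ is uniform on $\mathcal B_r$.

As in [11], let $\mathscr P_M(r)$ be the probability of stability when $\Delta=RU$. Here $U$ is a uniform point of $\mathcal B_1$ divided by its norm, and $R$ is independent of $U$ and uniform on $[0,r]$. This distribution has density proportional to $\|\Delta\|^{1-d}$ on $\mathcal B_r$. Comparing radial densities gives the transform of [11],
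$$\mathscr P_M(r)=\frac1d\,\mathbb P_M(r)+\frac{d-1}{d}\int_0^1\mathbb P_M(rs)\,ds. \tag{2.4}$$
The guarantees of [4] and [11] are the infima $\underline{\mathbb P}_M(r)$ and $\underline{\mathscr P}_M(r)$ of these functions over $(0,r]$.

### 2.2. Existing Design Limits

Minimum variance control is optimal for a known plant [2]. For worst-case norm criteria, time-varying linear control gives no advantage over time-invariant control [18]. For parametric uncertainty the situation differs: periodic controllers can greatly improve gain margins [15], and nonlinear ones can do more than linear ones [12]. None of these results describes the probability of stability beyond the deterministic margin. Indeed, a controller with a larger margin can carry a larger risk [10].

With one uncertain parameter and $n=1$, our problem reduces to Pólya's bounds on the set where a monic polynomial is small [17]. This link between linear recursions and potential theory, and the contrast between discs and intervals, are familiar for matrix iterations [13]. Extensions of Pólya's bounds to several variables, such as [5], estimate volumes in terms of capacities. Optimality of a controller requires an exact comparison of probabilities.

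## 3. Optimal Robustness Functions for Complex Uncertainty

A distribution on $V$ is called *admissible* if it is a mixture of uniform distributions on bounded open convex sets $E$ satisfying $\lambda\circ E=E$ for $|\lambda|=1$. This invariance says that no frequency is favored once the weights have been absorbed into the plant.

A norm is called *shift invariant* if $\|\lambda\circ\Delta\|=\|\Delta\|$ for $|\lambda|=1$. Examples are the $H_2$ norm, the $H_\infty$ norm and all weighted $\ell_p$ norms of the coefficients. For $n=1$, every complex norm qualifies. Any density that is a non-increasing function of such a norm is admissible, including both sampling distributions of Section 2.1. Independent centered circular Gaussian coefficients $\Delta_j$, nondegenerate on $V_j$, are also admissible.

A *cost* is a function $J=\sup_{k\ge1}J_k$, where each $J_k(X)$ is a real-valued convex function of finitely many blocks of $X$, and $J_k(\lambda\circ X)=J_k(X)$ for $|\lambda|=1$. The induced $\ell_p$ gains are costs, as are the energy and the peak of the impulse response. Control effort is not included.

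**Theorem 1.** *Let the uncertainty be complex with an admissible distribution, and let $M$ be any causal linear map with diagonal blocks $D$. For every cost $J$, every real $\gamma$ and every $c>0$,*
$$\Pr\{J(T^M)\le\gamma\}\le\Pr\{J(T^D)\le\gamma\}, \tag{3.1}$$
$$\Pr\{g_M\le c\}\le\Pr\{g_D<c\}. \tag{3.2}$$
*If the distribution has bounded support and (3.1) is an equality for all $J$ and $\gamma$, then $M=D$.*

The proof is in Appendix A. A comparison of expected costs would follow from Jensen's inequality. It would say little, because the expected gain is infinite as soon as instability has positive probability. Theorem 1 compares the entire distributions.

**Theorem 2.** *Let the uncertainty be complex, and consider either of the following controllers.*

*(a) For plant (2.2), suppose that $b$ is square and $\det b(z)\ne0$ for $|z|\le1$. Take the minimum variance controller*
$$z\,b(z)u=(a(z)-I)y.$$

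*(b) For plant (2.3), suppose that some $F$ satisfies $\rho(A+B_uF)<1$ and $C(A+B_uF)=0$. Take $u=Fx$.*

*Among all causal linear controllers, and for every admissible distribution, this controller maximizes the probability of stability and the probability of each event $J(T^M)\le\gamma$. In particular, for every shift invariant norm, it maximizes $\mathbb P$, $\mathscr P$, $\underline{\mathbb P}$ and $\underline{\mathscr P}$ at every radius.*

The proof is in Appendix A. The optimal controller uses no information about the size, structure or distribution of the errors.

## 4. Robustness Functions for Real Uncertainty

Section 1.1 shows that memory can help against real errors. We now bound how much it can help.

### 4.1. Static Uncertainty

**Theorem 3.** *Let the uncertainty be real with $n=1$, with any subspace $V_1$ and any norm. For every causal linear $M$ with diagonal blocks $D$,*
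$$\mathscr P_M(r)\le\mathscr P_D(r/2)\qquad\text{for all } r>0. \tag{4.1}$$
*Suppose further that the plant is as in Theorem 2(a) and that all matrices in $V_1$ have only real eigenvalues. Then, for $0\le c<1$, the controller*
$$z\,b(z)u=\big(a(z)-I-cz^2I\big)y \tag{4.2}$$
*has robustness function $\mathscr P_D(r/(1+c))$. Hence the supremum of $\mathscr P_M(r)$ over all causal linear controllers equals $\mathscr P_D(r/2)$.*

The proof is in Appendix B. The second part covers diagonal and symmetric uncertainty. The sampling of [11] is essential: Section 5 shows that (4.1) fails for $\mathbb P$ with any constant in place of 2.

### 4.2. Uncertainty of Arbitrary Order

**Theorem 4.** *Let $m=p=1$, $D=1$ and $V=\mathbb R^n$ with the norm $\max_j|\Delta_j|$. For every $n$, every causal linear $M$ with unit diagonal and every $r>0$,*
$$\mathbb P_M(r)\ge\tfrac12\quad\Longrightarrow\quad\underline{\mathbb P}_D(r/600)\ge\mathbb P_M(r). \tag{4.3}$$
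*Moreover, $1-\mathscr P_D(r/600)\le2\,[1-\mathscr P_M(r)]$ for all $r>0$.*

The proof is in Appendix C. For scalar plants as in Theorem 2(a), the probabilistic margin of minimum variance control is therefore within an absolute factor of the best, at every risk level up to 1/2. We have not optimized the constant 600. By Theorem 3 it cannot be less than 2.

## 5. Examples

We first consider the scalar plant (2.2) with $n$ complex coefficient errors. Letting $r\to\infty$ in (3.2) bounds the volume of the set stabilized by any linear controller by $\operatorname{vol}\{g_D<1\}$. Passing from coefficients to roots, this volume is
$$\frac1{n!}\int_{|z_1|,\dots,|z_n|<1}\ \prod_{i<j}|z_i-z_j|^2=\prod_{k=1}^n\frac{\pi}{k}=\frac{\pi^n}{n!}.$$
Thus a bank of linear controllers covering a set of plants of volume $W$ has at least $Wn!/\pi^n$ members.

Next let $\Delta_1$ be a full complex $m\times m$ block in (2.3), with $CB=I$ and the spectral norm. A uniform point of the unit ball is distributed as a corner of a Haar unitary matrix of order $2m$. By [21], its eigenvalues have density proportional to $\prod_{i<j}|z_i-z_j|^2\prod_i(1-|z_i|^2)^{m-1}$. Orthogonality of monomials and Theorem 1 give, for $r\ge1$,
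$$\mathbb P_M(r)\le\mathbb P_D(r)=\prod_{k=1}^m\frac{\int_0^{1/r^2}x^{k-1}(1-x)^{m-1}dx}{\int_0^1x^{k-1}(1-x)^{m-1}dx}.$$
For a $5\times5$ block and $r=\sqrt2$, no linear controller stabilizes more than 21.3% of the plants.

The third example is real. In (2.2) take $a=b=I$ and
$$\Delta_1=\begin{bmatrix}0&\delta^{\mathsf T}\\ \delta&0\end{bmatrix},\qquad \delta\in\mathbb R^d,$$
with the spectral norm $|\delta|$. Then $\mathbb P_D(r)=\min(1,r^{-d})$. Fix $r>1$ and apply $u_t=-r^2e_1e_1^{\mathsf T}y_{t-1}$. The characteristic polynomial is $1+(r^2-|\delta|^2)z^2$, so
$$\mathbb P_M(r)=1-(1-r^{-2})^{d/2}.$$
As $d\to\infty$ this tends to 1, while $\mathbb P_D(r/\kappa)\to0$ for every $\kappa<r$. This controller exploits the surface effect of [11]: it stabilizes only a shell at the boundary of the ball, and it destabilizes the nominal plant.

Finally, two assumptions of Theorem 1 cannot be dropped.

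- *Linearity.* In Section 1.1, a nonlinear controller can compute $\delta=(y_1-u_0)/y_0$ after an impulse and then cancel it.
- *Frequency invariance.* Let $\Delta(z)=\delta z(1+z/2)$ with $\delta$ uniform on the unit disc. Then $M=(1+z/2)^{-1}$ gives stability almost surely, whereas $M=1$ fails for $\delta$ near $3/4$.

## 6. Conclusion

For admissible complex uncertainty, the probability of stability attainable by delayed linear feedback is bounded in terms of one Markov parameter. For the plants of Theorem 2, nominal cancellation attains the bound. For real static uncertainty measured by $\mathscr P$, memory gains at most a factor 2 in radius. We have not determined the optimum for non-minimum phase plants, for uncertain input coefficients, or for real uncertainty of higher order.

## Appendix A. Proofs of Theorems 1 and 2

Give the entries of $\Delta_j$ the weight $j$. Let $T(\zeta,\Delta)$ be the closed-loop map obtained by replacing $M$ with $\zeta\circ M$. Then $T(1,\Delta)=T^M$ and $T(0,\Delta)=T^D$.

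**Lemma 1.** *Each block of $T(\zeta,\Delta)$ is a polynomial in $(\zeta,\Delta)$, and*
$$T(\lambda\zeta,\lambda\circ\Delta)=\lambda\circ T(\zeta,\Delta). \tag{A.1}$$
*Consequently $T^M_{ts}$ has weighted degree at most $t-s$ in $\Delta$, and its part of weighted degree $t-s$ is $T^D_{ts}$.*

*Proof.* We have $T(\zeta,\Delta)=\sum_{k\ge0}[(\zeta\circ M)\Delta]^k(\zeta\circ M)$. The sum is finite in each block because $\Delta$ is strictly lower triangular. The identity $\lambda\circ(XY)=(\lambda\circ X)(\lambda\circ Y)$ gives (A.1). Thus $T_{ts}(\zeta,\Delta)$ is homogeneous of degree $t-s$ when $\zeta$ has weight 1. Setting $\zeta=1$ and $\zeta=0$ proves the last claim. ∎

We use the sharp Ohsawa–Takegoshi theorem of Błocki [8] and Guan and Zhou [14]; see also [7, Theorem 3.1]. For $\Omega\subset\mathbb C\times\mathbb C^N$, write $\Omega_\zeta=\{x:(\zeta,x)\in\Omega\}$.

**Lemma 2** ([8, 14]). *Let $\Omega$ be a pseudoconvex open subset of $\{|\zeta-\zeta_0|<s\}\times\mathbb C^N$. Every square integrable holomorphic function $h$ on $\Omega_{\zeta_0}$ has a holomorphic extension $H$ to $\Omega$ with*
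$$\int_\Omega|H|^2\le\pi s^2\int_{\Omega_{\zeta_0}}|h|^2.$$

The next lemma plays the role that Anderson's inequality [1] plays for convex sets. Berndtsson's volume inequality [6, Theorem 1.2] does not apply, because it requires each section to be rotation invariant. We instead follow the norm of a linear functional along the sections, as in [7], and derive its subharmonicity from Lemma 2, as in [14]. The functional suited to our problem is an average over a moving copy of one section.

**Lemma 3.** *Let $\lambda\circ x=(\lambda^{k_1}x_1,\dots,\lambda^{k_N}x_N)$ with positive integers $k_i$. Let $\Omega\subset\mathbb C\times E$ be open and pseudoconvex, where $E\subset\mathbb C^N$ is bounded. Suppose that $(\lambda\zeta,\lambda\circ x)\in\Omega$ whenever $(\zeta,x)\in\Omega$ and $|\lambda|\le1$. Then $\operatorname{vol}\Omega_1\le\operatorname{vol}\Omega_0$.*

*Proof.* We may assume that $\Omega_1$ is nonempty. Let $Q\subset\Omega_1$ be compact with positive volume. The set $\mathcal O=\{\zeta:\zeta\circ Q\subset\Omega_\zeta\}$ is open and contains the closed unit disc. For $\zeta\in\mathcal O$ and $h$ holomorphic on $\Omega_\zeta$, define
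$$\xi_\zeta(h)=\frac1{\operatorname{vol}Q}\int_Qh(\zeta\circ x)\,dx,\qquad \phi(\zeta)=\inf\Big\{\int_{\Omega_\zeta}|h|^2:\ \xi_\zeta(h)=1\Big\}.$$
Taking $h=1$ gives
$$\phi(\zeta)\le\operatorname{vol}\Omega_\zeta. \tag{A.2}$$
For $|\zeta|=1$ the map $x\mapsto\zeta\circ x$ preserves volume. The Cauchy–Schwarz inequality therefore gives
$$\phi(\zeta)\ge\operatorname{vol}Q\qquad(|\zeta|=1). \tag{A.3}$$
We show that $\ln\phi$ is superharmonic on $\mathcal O$.

Let $\zeta_k\to\zeta$ in $\mathcal O$. Choose $h_k$ with $\xi_{\zeta_k}(h_k)=1$ and $\int|h_k|^2\le\phi(\zeta_k)+1/k$. Every compact subset of $\Omega_\zeta$ lies in $\Omega_{\zeta_k}$ for large $k$, and the integrals are bounded by (A.2). By Montel's theorem, along a subsequence realizing $\liminf\phi(\zeta_k)$, the $h_k$ converge locally uniformly on $\Omega_\zeta$ to some $h$.

For large $k$, the sets $\zeta_k\circ Q$ lie in one compact subset of $\Omega_\zeta$, so $\xi_\zeta(h)=1$. Fatou's lemma gives $\phi(\zeta)\le\int|h|^2\le\liminf\phi(\zeta_k)$. Thus $\phi$ is lower semicontinuous. Taking $\zeta_k=\zeta$ shows that the infimum is attained, so $\phi>0$.

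Now let $\Gamma$ be an open disc with center $\zeta_0$, radius $s$ and closure in $\mathcal O$. Extend a minimizer for $\phi(\zeta_0)$ to a function $H$ on $\Omega\cap(\Gamma\times\mathbb C^N)$ by Lemma 2. The function $f(\zeta)=\xi_\zeta(H(\zeta,\cdot))$ is holomorphic on $\Gamma$, and $f(\zeta_0)=1$. By the definition of $\phi$,
$$\frac1{\pi s^2}\int_\Gamma|f|^2\phi\le\frac1{\pi s^2}\int|H|^2\le\phi(\zeta_0).$$
On $\Gamma$, $\phi$ is bounded above and away from zero. Jensen's inequality yields
$$\frac1{\pi s^2}\int_\Gamma\ln|f|^2+\frac1{\pi s^2}\int_\Gamma\ln\phi\le\ln\phi(\zeta_0).$$
The first term is nonnegative, since $\ln|f|^2$ is subharmonic and vanishes at $\zeta_0$. Hence $\ln\phi$ is superharmonic.

The minimum principle, (A.2) and (A.3) give $\operatorname{vol}\Omega_0\ge\phi(0)\ge\operatorname{vol}Q$. Let $Q$ exhaust $\Omega_1$. ∎

### A.1. Proof of Theorem 1

It suffices to prove (3.1) for the uniform distribution on one bounded open convex invariant set $E$. Put $F_k=\max_{i\le k}J_i$ and
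$$\Omega=\{(\zeta,\Delta)\in\mathbb C\times E:\ F_k(T(\zeta,\Delta))<\gamma+1/k\}.$$
A convex function of a holomorphic map is plurisubharmonic, so $\Omega$ is open and pseudoconvex.

For $|\lambda|<1$, the matrix $\lambda\circ X$ is the average of $e^{i\theta}\circ X$ against the Poisson kernel at $\lambda$. Convexity gives $F_k(\lambda\circ X)\le F_k(X)$ and $\lambda\circ E\subset E$. By (A.1), Lemma 3 applies in coordinates formed from bases of $V_1,\dots,V_n$. Therefore
$$\Pr\{F_k(T^M)<\gamma+1/k\}\le\Pr\{F_k(T^D)<\gamma+1/k\}.$$
As $k\to\infty$, these events decrease to those in (3.1).

For (3.2), take $c'>c$ and $J(X)=\sup_t(c')^{-t}\|X_{t0}\|$. Letting $\gamma\to\infty$ in (3.1) gives
$$\Pr\{g_M\le c\}\le\Pr\{J(T^M)<\infty\}\le\Pr\{J(T^D)<\infty\}\le\Pr\{g_D\le c'\}.$$
Let $c'\downarrow c$ and recall that $\{g_D=c\}$ has measure zero.

Finally, suppose that the support is bounded and that equality always holds in (3.1). Then the Frobenius norms of $T^M_{ts}$ and $T^D_{ts}$ have the same distribution. Homogeneous polynomials of different weighted degrees are orthogonal under an admissible distribution. Lemma 1 thus gives
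$$\mathbb E\|T^M_{ts}\|_F^2=\mathbb E\|T^D_{ts}\|_F^2+\mathbb E\|T^M_{ts}-T^D_{ts}\|_F^2.$$
Hence the polynomials $T^M_{ts}$ and $T^D_{ts}$ coincide. At $\Delta=0$ this says $M=D$. ∎

### A.2. Proof of Theorem 2

In case (a), the controller is causal because $a-I$ is divisible by $z$ and $b(0)$ is invertible. It gives $y=w+\Delta y$, so $M=I$. The closed-loop characteristic polynomial is
$$\det\begin{bmatrix}a-\Delta&-zb\\-(a-I)/z&b\end{bmatrix}=\det(I-\Delta(z))\,\det b(z).$$
In case (b), $v_t=CBq_t$, so again $M=D$. With $A_F=A+B_uF$,
$$\det\big(I-z(A_F+B\Delta_1C)\big)=\det(I-zA_F)\,\det(I-zCB\Delta_1).$$
In both cases the loop is internally exponentially stable exactly when $g_D<1$. Theorem 1 gives the conclusions. ∎

## Appendix B. Proof of Theorem 3

**Lemma 4** (Pólya [17]). *If $P$ is a monic complex polynomial of degree $t\ge1$ and $c>0$, then $\{s\in\mathbb R:|P(s)|\le c^t\}$ has length at most $4c$.*

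Fix a direction $U$ with $\rho(DU)>0$. Let $\ell$ be a left eigenvector of $DU$ for an eigenvalue $\mu$ of maximal modulus. Since $\ell D\ne0$, there is a vector $e$ with $\ell De=1$. For $\Delta_1=sU$, Lemma 1 shows that
$$P_t(s)=\ell\,T^M_{t0}\,e$$
has degree $t$ in $s$ and leading coefficient $\ell(DU)^tDe=\mu^t$.

Let $c>1$. If $g_M(sU)\le1$, then $|P_t(s)|\le c^t$ for all large $t$. By Lemma 4 and Fatou's lemma, the set of such real $s$ has length at most $4c/|\mu|$. Letting $c\downarrow1$ bounds its length by $4/\rho(DU)$.

Since $U$ and $-U$ have the same distribution, we may replace $R$ by a variable uniform on $[-r,r]$. Hence
$$\mathscr P_M(r)\le\mathbb E\min\Big\{1,\frac{2}{r\rho(DU)}\Big\}=\mathscr P_D(r/2),$$
where the minimum is 1 if $\rho(DU)=0$. This proves (4.1).

Controller (4.2) gives the characteristic polynomial $\det b(z)\prod_i(1-\mu_iz+cz^2)$, where the $\mu_i$ are the eigenvalues of $\Delta_1$. For real $\mu_i$, the quadratic factor has no zero in the closed unit disc if $|\mu_i|<1+c$, and has one in the open disc if $|\mu_i|>1+c$. The robustness function is therefore $\mathscr P_D(r/(1+c))$. It tends to $\mathscr P_D(r/2)$ as $c\uparrow1$. ∎

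## Appendix C. Proof of Theorem 4

In this appendix $\|\cdot\|_\infty$ is the maximum modulus on the unit circle. We use two known results. The first is the comparison lemma of Nazarov, Sodin and Volberg. The second is the uniformity principle of Barmish and Lagoa.

**Lemma 5** ([16]). *Let $X$ be uniform on a convex body, and let $Q$ be a real polynomial of degree at most $\nu$. For $c>0$ and $\lambda\ge1$,*
$$\Pr\{|Q(X)|\ge(4\lambda)^\nu c\}\le\Pr\{|Q(X)|\ge c\}^\lambda.$$

**Lemma 6** ([3]). *Let $X$ be uniform on a centered box. Multiplying its coordinates by numbers in $[0,1]$ does not decrease the probability that it lies in a given closed, convex, centrally symmetric set.*

Put $k=n+1-\lceil n/4\rceil$. Then $n/k<4/3$ and $(n-k)/k<1/3$.

**Lemma 7.** *Let $Z(z)=\sum_{j=k}^nZ_jz^j$ have complex coefficients, and suppose that $g_D(Z/2)^k<18$. Then*
$$\Big\|\sum_{j=k}^nc_j\,(\operatorname{Re}Z_j)\,z^j\Big\|_\infty\le1,\qquad\text{where}\quad c_j=\frac12\Big(1-\frac{n-j}{k}\Big)18^{-j/k}>\frac1{142}.$$

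*Proof.* Put $\alpha_j=18^{-j/k}Z_j/2$. By assumption, $P(z)=1-\sum_j\alpha_jz^j$ has no zero in the closed unit disc. Thus
$$\beta(z)=\frac{z^n\,\overline{P(1/\bar z)}}{P(z)}=-\sum_{j=k}^n\bar\alpha_jz^{n-j}+O(z^k)$$
is holomorphic there and has modulus 1 on the circle. Its Fejér mean $-\sum_j(1-\frac{n-j}k)\bar\alpha_jz^{n-j}$ is therefore bounded by 1 on the circle.

Conjugating and multiplying by $z^n$ shows that $f(z)=\sum_jc_jZ_jz^j$ has $\|f\|_\infty\le1$. The polynomial in the statement is $\frac12[f(z)+\overline{f(\bar z)}]$. Finally, $c_j>\frac13\,18^{-4/3}>\frac1{142}$. ∎

We can now prove Theorem 4. Let $\epsilon=1-\mathbb P_M(r)\le1/2$. By Fubini's theorem, we can fix $\Delta_1,\dots,\Delta_{k-1}$ so that the conditional probability of $g_M>1$ is at most $\epsilon$. The remaining coefficients $X=(X_k,\dots,X_n)$ are uniform on a cube of radius $r$.

Write $y_t(X)=T^M_{t0}$. By Lemma 1, this polynomial has weighted degree at most $t$, and hence ordinary degree at most $t/k$. Its part of weighted degree $t$ is $h_t(X)$, where
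$$\sum_{t\ge0}h_t(X)z^t=\Big(1-\sum_{j=k}^nX_jz^j\Big)^{-1}.$$

*Step 1: a tail bound for the given controller.* Put $Q_t=\sum_{s\le t}|y_s|^2$ and $W_t=Q_t^{k/(2t)}$. On the event $g_M\le1$ we have $\limsup W_t\le1$. Fix $c>1$ and $\eta\in(\epsilon,1)$. Then $\Pr\{W_t\ge c\}\le\eta$ for all large $t$.

Since $Q_t$ has degree at most $2t/k$, Lemma 5 gives $\Pr\{W_t\ge4\lambda c\}\le\eta^\lambda$ for $\lambda\ge1$. Integrating over $\lambda\ge3$,
$$\mathbb E(W_t-12c)_+\le\frac{4c\,\eta^3}{\ln(1/\eta)}. \tag{C.1}$$

*Step 2: removing the controller.* Take independent uniform points on the sphere of radius $r$ in $\mathbb C\times\mathbb R$, and let $Z_k,\dots,Z_n$ be their complex coordinates. By Archimedes' theorem, the vector with entries
$$X_j(\theta)=\operatorname{Re}(e^{ij\theta}Z_j)$$
has the distribution of $X$ for every $\theta$.

The function $y_s(X(\theta))$ is a trigonometric polynomial of degree at most $s$, and its coefficient of $e^{is\theta}$ is $h_s(Z/2)$. By Jensen's formula, the modulus of this coefficient is at most the geometric mean of $|y_s(X(\theta))|$. It follows that
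$$\max_{s\le t}|h_s(Z/2)|^{k/t}\le\frac1{2\pi}\int_0^{2\pi}W_t(X(\theta))\,d\theta. \tag{C.2}$$

The vector $(h_t,\dots,h_{t-n+1})^{\mathsf T}$, evaluated at $Z/2$, equals $L^te_1$, where $L$ is the companion matrix of the recursion. Its spectral radius is $G=g_D(Z/2)$. Since $e_1$ is cyclic for $L$, we have $\|L^te_1\|^{1/t}\to G$. Thus the left side of (C.2) has lower limit at least $G^k$.

Apply the convex increasing function $(\,\cdot-12c)_+$ to (C.2), take expectations, and use (C.1) and Fatou's lemma. Letting $c\downarrow1$ and $\eta\downarrow\epsilon$, and using $\epsilon\le1/2$, gives $\mathbb E(G^k-12)_+\le\epsilon/\ln2$. By Markov's inequality,
$$\Pr\{G^k\ge18\}\le\frac{\epsilon}{6\ln2}\le\frac\epsilon4.$$

*Step 3: stability of the memoryless loop.* By Lemma 7, $\|\sum_jc_jX_jz^j\|_\infty\le1$ with probability at least $1-\epsilon/4$. Lemma 6 allows each $c_j$ to be replaced by $1/142$ or by $0$. So, for every $S\subset\{k,\dots,n\}$,
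$$\Pr\Big\{\Big\|\sum_{j\in S}X_jz^j\Big\|_\infty\le142\Big\}\ge1-\frac\epsilon4.$$

Now let all $n$ coefficients be random again. The polynomial $\Delta(z)$ splits into at most four groups of at most $\lceil n/4\rceil$ consecutive terms. Up to a power of $z$, each group is distributed as one of the sums above. Hence
$$\Pr\{\|\Delta\|_\infty\le568\}\ge1-\epsilon.$$
At any radius not exceeding $r/600$, we thus have $\|\Delta\|_\infty<1$, and so $g_D<1$, with probability at least $1-\epsilon$. This proves (4.3).

It follows that $1-\mathbb P_D(r/600)\le2[1-\mathbb P_M(r)]$ for all $r$, the inequality being trivial when $\mathbb P_M(r)<1/2$. Averaging by (2.4) gives the statement for $\mathscr P$. ∎
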